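# EXACT ROUNDING CONDITIONS AND PROXIMITY BOUNDS FOR CLASSES OF CONCAVE ALLOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper starts from Theorems 11 and 12 of a report by J. T. McGill,¹ which in turn extend a rounding rule of C. L. Dym and R. E. Schwartz.² Lemmas 1 through 3 below are standard facts or variants of standard facts, and no novelty is claimed for them.

---

1. J. T. McGill, *Solution of Singly-Constrained Concave Allocation Problems*, IDA Research Paper P-619 (January 1970).
2. C. L. Dym and R. E. Schwartz, *Optimum Pre-Attack Targeting*, IDA Research Paper P-546 (October 1969), as described by McGill.

## CONTENTS

I. Introduction
II. Continuous Problem
III. Integer Problem
IV. Comparison of the Continuous and Integer Solutions
V. Examples

## ABSTRACT

The continuous and integer solutions of

$$\text{maximize } \sum_{i=1}^n f_i(x_i)$$

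over the bases of an integer polymatroid are compared. The $f_i$ are drawn, with repetition allowed, from an arbitrary class of strictly concave, continuously differentiable functions on $[0,\infty)$.

For every class and every $n\ge2$, the worst maximum-norm distance from the continuous solution to the nearest integer solution is determined exactly by a condition on pairs of functions. This gives a necessary and sufficient condition for rounding to be optimal throughout the class. For the single constraint $\sum x_i=m$, the classes in which the rule of largest fractional parts is optimal for all $n$ and $m$ are also characterized. McGill's translation hypothesis is not necessary in general, but it is necessary for classes closed under shifts.

When curvatures at equal marginal return differ by a factor of at most $\kappa$, the known distance bound $n-1$ is reduced to $\kappa(n-1)/(\kappa+n-1)$, which is best possible.

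## I. INTRODUCTION

An integer program is often attacked by dropping the integrality requirement, solving what remains, and repairing the answer. Two kinds of theorem support this practice. A proximity theorem admits very general objectives and places an integer solution within a stated distance of the continuous one. A rounding theorem admits only special objectives, but places the integer solution at a neighboring lattice point. For allocation problems, this paper obtains results of both kinds from one exact formula.

Let $N=\{1,\dots,n\}$, $n\ge2$, index the activities, and let $f_i$ be the return function of activity $i$. Let $\rho$ be an integer-valued, nondecreasing, submodular function on the subsets of $N$, with $\rho(\emptyset)=0$. The problem is to

$$\text{maximize } \sum_{i=1}^n f_i(x_i) \tag{1}$$

subject to

$$x\ge0,\qquad \sum_{i\in S}x_i\le\rho(S)\ \ (S\subseteq N),\qquad \sum_{i\in N}x_i=\rho(N), \tag{2}$$

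$$x \text{ integer}. \tag{3}$$

The maximizer $\bar x$ under Eq. 2 alone is the "continuous solution." Any maximizer $z$ under Eqs. 2 and 3 is an "integer solution." An integer vector $z$ is a "rounding" of $\bar x$ if $|z_i-\bar x_i|<1$ for all $i$.

The problem is "singly constrained" if $\rho(S)=m>0$ for every nonempty $S$. Other choices of $\rho$ express integer bounds on single activities and on nested groups of them. When the $f_i$ are increasing, the equality in Eq. 2 may be dropped without changing the solutions.

McGill proved that a singly-constrained problem is solved by rounding up the largest fractional parts of $\bar x$, provided that the return functions are translates of one another. His hypothesis can be written

$$f'(x)=g'(y)\quad\Longrightarrow\quad f'(x+t)=g'(y+t)\ \text{ for all } t\ge0, \tag{4}$$

for any two return functions $f,g$ and any $x,y\ge0$.³ Cont and Heidari prove the same rule for translates of one strictly convex loss.⁴ For the sum of squares on an integral base polyhedron, Frank and Murota show that the integer solutions are roundings of the continuous one.⁵

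For unrestricted concave returns, the general proximity theorem is that of Hochbaum and Shanthikumar.⁶ Under Eq. 2, Moriguchi, Shioura, and Tsuchimura obtained the bound $n-1$ in the maximum norm and the bound $2(n-1)$ for the sum of absolute errors.⁷ Finer bounds are known for particular objectives in the theory of apportionment.⁸

Now let $\mathcal F$ be any class of strictly concave, continuously differentiable return functions. A "problem over $\mathcal F$" takes each $f_i$ from $\mathcal F$, with repetition allowed. Four results are obtained.

1. For each $n$, the worst distance from $\bar x$ to the nearest integer solution is given by an exact formula involving two members of $\mathcal F$ at a time. Polymatroid constraints are never worse than a single constraint (Theorem 6).
2. For each $n$, two inequalities are necessary and sufficient for every problem over $\mathcal F$ to be solved by a rounding (Corollary 8).
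3. The rule of largest fractional parts, with a suitable choice among ties, solves all singly-constrained problems over $\mathcal F$ exactly when a unit of resource with higher total return has marginal return at least as high throughout (Theorem 9). This is strictly weaker than Eq. 4, and equivalent to it for classes closed under shifts (Theorem 10).
4. If curvatures at equal marginal return differ by a factor of at most $\kappa$, the distance is at most $\kappa(n-1)/(\kappa+n-1)$, and this is sharp (Theorem 11 and Corollary 13). The bound is below both $\kappa$ and $n-1$. McGill's case is $\kappa=1$, and the bound $n-1$ is the limit as $\kappa\to\infty$.

The necessity statements concern whole classes; an individual problem may be solved by rounding although the conditions fail. As in McGill's theorem, every activity consumes the resource at unit rate.

Sections II and III prepare the continuous and the integer problem. Section IV contains the main results. Section V applies them, in particular to the targeting problem with unequal survival probabilities.

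---

3. McGill allows all $t\ge-\min(x,y)$, which is equivalent. Suppose $f'(x)=g'(y)$ and, say, $f'(x-t)>g'(y-t)$ with $t>0$. Then $f'(x')=g'(y-t)$ for some $x'\in(x-t,x)$. Eq. 4 gives $f'(x'+t)=f'(x)$, contrary to strict concavity.
4. R. Cont and M. Heidari, "Optimal Rounding under Integer Constraints," arXiv:1501.00014 (2026 version), Proposition 3.5.
5. A. Frank and K. Murota, "Decreasing Minimization on Base-Polyhedra: Relation Between Discrete and Continuous Cases," arXiv:2202.06561, Section 4.
6. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *Journal of the ACM*, 37 (1990), pp. 843–862.
7. S. Moriguchi, A. Shioura, and N. Tsuchimura, "M-Convex Function Minimization by Continuous Relaxation Approach: Proximity Theorem and Algorithm," *SIAM Journal on Optimization*, 21 (2011), pp. 633–668. Their maximum-norm bound also covers nonseparable M-convex functions, which are not treated here.
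8. M. L. Balinski and H. P. Young, *Fair Representation*, 2nd ed. (2001); S. Janson, "Asymptotic Bias of Some Election Methods," arXiv:1110.6369.

## II. CONTINUOUS PROBLEM

Two assumptions hold in all that follows.

**A1:** $\mathcal F$ is a nonempty class of real-valued, continuously differentiable functions on $[0,\infty)$.

**A2:** Every member of $\mathcal F$ is strictly concave.

Write $\Delta f(x)=f(x+1)-f(x)$. Both $f'$ and $\Delta f$ are continuous and strictly decreasing. Let $e_i$ be the $i$th unit vector, and let $B$ be the polytope defined by Eq. 2.

For an ordering $\sigma$ of $N$, the greedy vector $v^\sigma$ has coordinates $v_i^\sigma=\rho(P\cup\{i\})-\rho(P)$, where $P$ is the set of predecessors of $i$. Two classical facts will be used.⁹

**F1:** The vector $v^\sigma$ lies in $B$. It maximizes $\lambda\cdot x$ over $B$ whenever $\lambda$ is nonincreasing along $\sigma$.

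**F2:** A nonempty intersection of $B$ with a box having integer corners has integer vertices.

**Lemma 1:** The continuous solution $\bar x$ exists and is unique. It maximizes $\lambda\cdot x$ over $B$, where $\lambda_i=f_i'(\bar x_i)$. In a singly-constrained problem, a feasible $x$ is the continuous solution if and only if $f_i'(x_i)=\max_j f_j'(x_j)$ whenever $x_i>0$.

*Proof:*

The objective is strictly concave and $B$ is compact and convex. Hence there is a unique maximizer, and the first-order condition characterizes it. The last assertion is that condition on a simplex. Q.E.D.

The next lemma is a form of the exchange property of bases. Its proof uses the familiar device of interchanging neighbors in a greedy ordering.

**Lemma 2:** Suppose that $x$ maximizes $\lambda\cdot y$ and $z$ maximizes $\mu\cdot y$ over $y\in B$. Then

$$z-x=\sum_{(i,j)\in E}\alpha_{ij}(e_i-e_j),\qquad \alpha_{ij}>0, \tag{5}$$

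for a set $E$ of pairs, each of which satisfies

$$z_i>x_i,\qquad z_j<x_j,\qquad \lambda_i\le\lambda_j,\qquad \mu_i\ge\mu_j .$$

*Proof:*

Write $i\to j$ if $i\neq j$, $\lambda_i\le\lambda_j$, and $\mu_i\ge\mu_j$. Let $K$ be the cone generated by the vectors $e_i-e_j$ with $i\to j$. It is shown first that $z-x\in K$.

Let $v$ be a vertex of $B$ maximizing $\lambda\cdot y$, and choose $w$ so that $v$ is the unique maximizer of $w\cdot y$. Then $v$ is the unique maximizer for $\lambda+\epsilon w$, $\epsilon>0$. Taking $\epsilon$ small, F1 shows that $v=v^\sigma$ for an ordering $\sigma$ along which $\lambda$ is nonincreasing. The same holds for $\mu$. By convexity it therefore suffices to show that $v^\tau-v^\sigma\in K$ when $\lambda$ is nonincreasing along $\sigma$ and $\mu$ along $\tau$.

Pass from $\sigma$ to $\tau$ by interchanges of neighbors, each reversing a pair on which $\sigma$ and $\tau$ disagree. Suppose that a step moves $i$ ahead of $j$. Then $j$ precedes $i$ in $\sigma$ and follows it in $\tau$, so $i\to j$. If $P$ is the set preceding both, the step adds to the greedy vector

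$$\big[\rho(P\cup\{i\})+\rho(P\cup\{j\})-\rho(P)-\rho(P\cup\{i,j\})\big](e_i-e_j).$$

The coefficient is nonnegative by submodularity. Thus $z-x\in K$.

Choose a representation of $z-x$ in $K$ with the least sum of coefficients. Suppose that $\alpha_{ij}$ and $\alpha_{jh}$ are both positive. Subtract the smaller from each and, if $h\ne i$, add it to $\alpha_{ih}$; this is allowed because then $i\to h$. The sum decreases, a contradiction. Hence no index is both a first and a second member of pairs with positive coefficient. This gives $z_i>x_i$ and $z_j<x_j$ for every such pair. Q.E.D.

---

9. J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications* (1970), pp. 69–87; S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. (2005), Section 3.

## III. INTEGER PROBLEM

An integer solution also maximizes a linear function over $B$. Lemma 3 locates the coefficients of that function.

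**Lemma 3:** Let $h_1,\dots,h_n$ have nonincreasing differences on the nonnegative integers, and let $z$ maximize $\sum h_i(z_i)$ over the integer points of $B$. Then $z$ maximizes $\mu\cdot y$ over $B$ for some $\mu$ with

$$\mu_i\ge\Delta h_i(z_i)\ \text{ for all } i,\qquad \mu_i\le\Delta h_i(z_i-1)\ \text{ when } z_i\ge1 .$$

*Proof:*

Interpolate $h_i$ linearly, and continue it to the left of $0$ with slope $\Delta h_i(0)$. The sum of these functions is concave on $\mathbb R^n$ and affine on every integer unit cube. By F2, $z$ maximizes it over all of $B$. Hence some supergradient $\mu$ at $z$ is an outward normal to $B$ at $z$. The inequalities are those satisfied by any supergradient. Q.E.D.

The central object of the paper can now be defined. The **error region** $R(\mathcal F)$ consists of the pairs $(a,b)$ of positive numbers for which either $a+b\le1$, or there are $f,g\in\mathcal F$ and integers $k,l\ge0$ with

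$$\Delta f(k)>\Delta g(l),\qquad a\le k+1,\qquad f'(k+1-a)\le g'(l+b). \tag{6}$$

Here $a$ is to be read as an excess over the continuous solution and $b$ as a shortfall. The region is *closed downward*: decreasing $a$ or $b$, while keeping it positive, preserves membership. Lemma 4 shows that every point of the region with rational ratio forces errors of at least that size.

**Lemma 4:** Let $(a,b)\in R(\mathcal F)$, and let $p,q$ be positive integers with $pa=qb$. There is a singly-constrained problem over $\mathcal F$, with $p$ copies of one function and $q$ copies of a second (possibly the same), having the following property. In every integer solution, $p$ coordinates exceed those of $\bar x$ by at least $a$, and the other $q$ fall short by at least $b$.

*Proof:*

If $a+b\le1$, take $p+q$ copies of any $f\in\mathcal F$ and $m=p$. Every coordinate of $\bar x$ is $p/(p+q)$. By strict concavity, an integer solution has $p$ ones and $q$ zeros. The errors are $q/(p+q)\ge a$ and $p/(p+q)\ge b$.

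Otherwise Eq. 6 holds. Take $p$ copies of $f$, $q$ copies of $g$, and

$$m=p(k+1)+ql=p(k+1-a)+q(l+b).$$

By uniqueness, $\bar x$ has one value $x_f$ on the first group and one value $x_g$ on the second. If $x_f>k+1-a$, then $x_f>0$ and $x_g<l+b$, so that

$$f'(x_f)<f'(k+1-a)\le g'(l+b)<g'(x_g).$$

This contradicts Lemma 1. Hence $x_f\le k+1-a$ and $x_g\ge l+b$.

Compare an integer solution with the reference allocation giving $k+1$ to each copy of $f$ and $l$ to each copy of $g$. Suppose that a copy of $f$ has at most $k$. Some other activity is then above its reference value. Moving one unit from it gains at least $\Delta f(k)$ and loses at most $\max\{\Delta f(k+1),\Delta g(l)\}<\Delta f(k)$, contrary to optimality. So every copy of $f$ has at least $k+1$.

If a copy of $g$ has at least $l+1$, another copy of $g$ must then have at most $l-1$. Moving a unit between them is again an improvement. So every copy of $g$ has at most $l$. Q.E.D.

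## IV. COMPARISON OF THE CONTINUOUS AND INTEGER SOLUTIONS

Theorem 5 shows that the error region also accounts for all the errors in a suitable integer solution of any problem. Together with Lemma 4, it gives exact distance formulas. These are then applied to rounding and to classes of bounded curvature ratio.

**Theorem 5:** Every problem over $\mathcal F$ has an integer solution $z$ for which $z-\bar x$ has the form of Eq. 5, with

$$(z_i-\bar x_i,\ \bar x_j-z_j)\in R(\mathcal F)\qquad\text{for every }(i,j)\in E .$$

If $t=\max_i|z_i-\bar x_i|$ is positive, then

$$\Big(t,\frac t{n-1}\Big)\in R(\mathcal F)\quad\text{or}\quad\Big(\frac t{n-1},t\Big)\in R(\mathcal F). \tag{7}$$

*Proof:*

Let $z$ be an integer solution nearest to $\bar x$ in the Euclidean norm. Since $B$ has finitely many integer points, for small $\epsilon>0$ the point $z$ also maximizes $\sum h_i(z_i)$ over them, where

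$$h_i(y)=f_i(y)-\epsilon(y-\bar x_i)^2 .$$

Take $\lambda$ from Lemma 1 and $\mu$ from Lemma 3, and apply Lemma 2.

For $(i,j)\in E$, put $a=z_i-\bar x_i$, $b=\bar x_j-z_j$, $k=z_i-1$, and $l=z_j$. Then $a,b>0$, $k\ge0$, and $a\le k+1$. Moreover,

$$f_i'(k+1-a)=\lambda_i\le\lambda_j=f_j'(l+b).$$

Also $\Delta h_i(k)\ge\mu_i\ge\mu_j\ge\Delta h_j(l)$, which reads

$$\Delta f_i(k)-\Delta f_j(l)\ge2\epsilon(a+b-1).$$

Thus either $a+b\le1$ or Eq. 6 holds.

Suppose that $z_i-\bar x_i=t$. The coefficients $\alpha_{ij}$ at $i$ sum to $t$, and there are at most $n-1$ of them. Hence some $(i,j)\in E$ has

$$\bar x_j-z_j\ge\alpha_{ij}\ge t/(n-1).$$

Downward closure gives the first alternative in Eq. 7. A coordinate with $\bar x_j-z_j=t$ gives the second in the same way. Q.E.D.

The *distance* of a problem is the least value of $\max_i|z_i-\bar x_i|$ over its integer solutions. Let $D_n(\mathcal F)$ be the supremum of the distance over all problems over $\mathcal F$ with $n$ activities.

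**Theorem 6:** For $n\ge2$ and $t>0$, the following are equivalent:

(a) some problem over $\mathcal F$ with $n$ activities has distance at least $t$;

(b) some singly-constrained problem over $\mathcal F$ with $n$ activities, at least $n-1$ of them identical, has distance at least $t$;

(c) Eq. 7 holds.

Consequently

$$D_n(\mathcal F)=\sup\{t>0:\ \text{Eq. 7 holds}\}. \tag{8}$$

The distance is bounded independently of $n$ if and only if $R(\mathcal F)$ is bounded.

*Proof:*

Theorem 5 and downward closure show that (a) implies (c). Lemma 4, with $(p,q)=(1,n-1)$ or $(n-1,1)$, shows that (c) implies (b). Clearly (b) implies (a).

If $(a,b)\in R(\mathcal F)$, then Eq. 7 holds with $t=\max(a,b)$ for all large $n$. Hence $\sup_n D_n(\mathcal F)$ is the supremum of $\max(a,b)$ over the region. Q.E.D.

The same region determines the best constants in other norms.

**Corollary 7:** For $\gamma\ge1$ let

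$$C_\gamma(\mathcal F)=\sup_{(a,b)\in R(\mathcal F)}\frac{ba^\gamma+ab^\gamma}{a+b}.$$

The solution of Theorem 5 satisfies $\sum_i|z_i-\bar x_i|^\gamma\le nC_\gamma(\mathcal F)$. No smaller constant is valid for all $n$, even for singly-constrained problems and the best choice of integer solution.

*Proof:*

Put $u_i=|z_i-\bar x_i|$. The coefficients in Eq. 5 at an index $i$ sum to $u_i$. Therefore

$$\sum_i u_i^\gamma=\sum_E\alpha_{ij}\big(u_i^{\gamma-1}+u_j^{\gamma-1}\big)\le C_\gamma(\mathcal F)\sum_E\alpha_{ij}\Big(\frac1{u_i}+\frac1{u_j}\Big).$$

The last sum counts the nonzero $u_i$, so it is at most $n$.

By downward closure, the points with rational $a/b$ are dense in the region. At such a point, Lemma 4 gives a problem with $n=p+q$ in which every integer solution has

$$\sum_i u_i^\gamma\ge pa^\gamma+qb^\gamma=n\,\frac{ba^\gamma+ab^\gamma}{a+b}.\qquad\text{Q.E.D.}$$

**Corollary 8:** Fix $n\ge2$. Every problem over $\mathcal F$ with $n$ activities has an integer solution that is a rounding of $\bar x$ if and only if, for all $f,g\in\mathcal F$ and integers $k,l\ge0$ with $\Delta f(k)>\Delta g(l)$,

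$$f'(k)>g'\Big(l+\frac1{n-1}\Big)\quad\text{and}\quad f'\Big(k+1-\frac1{n-1}\Big)>g'(l+1). \tag{9}$$

The property holds for all $n$ if and only if $\Delta f(k)>\Delta g(l)$ always implies

$$f'(k)\ge g'(l)\quad\text{and}\quad f'(k+1)\ge g'(l+1). \tag{10}$$

Both statements remain true if only singly-constrained problems are admitted.

*Proof:*

Take $t=1$ in Theorem 6. The coordinates of each point in Eq. 7 then sum to more than $1$, and the condition $a\le k+1$ is automatic. So Eq. 7 fails exactly when Eq. 9 always holds.

Letting $n\to\infty$ in Eq. 9 gives Eq. 10. Conversely, Eq. 10 implies Eq. 9 for every $n$, because the derivatives are strictly decreasing. Q.E.D.

Consider next which coordinates should be rounded up. In a singly-constrained problem, write $\bar x_i=k_i+r_i$ with $k_i$ an integer and $0\le r_i<1$. A *largest-remainder rounding* gives $k_i+1$ to $\sum r_i$ activities with the largest $r_i$, and $k_i$ to the others. Eq. 10 compares two units of resource at their endpoints. The condition for this rule compares them at every point.

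**Theorem 9:** Every singly-constrained problem over $\mathcal F$, for all $n$ and $m$, has an optimal largest-remainder rounding if and only if, for all $f,g\in\mathcal F$ and integers $k,l\ge0$,

$$\Delta f(k)>\Delta g(l)\quad\Longrightarrow\quad f'(k+s)\ge g'(l+s)\ \text{ for all } s\in[0,1]. \tag{11}$$

In that case, ties among the $r_i$ may be resolved in favor of the larger $\Delta f_i(k_i)$.

*Proof:*

Assume Eq. 11. It contains Eq. 10, so some rounding is an integer solution. As in McGill's Theorem 10, the best rounding raises those fractional coordinates for which $\Delta f_i(k_i)$ is largest. By Lemma 1, the fractional coordinates share one marginal return $\lambda$. If $r_i>r_j>0$ and $\Delta f_j(k_j)>\Delta f_i(k_i)$, then

$$\lambda=f_j'(k_j+r_j)\ge f_i'(k_i+r_j)>f_i'(k_i+r_i)=\lambda,$$

which is impossible. Thus ordering the fractional coordinates by $r_i$, with ties resolved as stated, also orders them by $\Delta f_i(k_i)$. This proves sufficiency.

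Suppose now that Eq. 11 fails. The function $\phi(s)=f'(k+s)-g'(l+s)$ is negative somewhere on $[0,1]$ and has positive integral. So it takes both signs in $(0,1)$, and it has a zero $s_0\in(0,1)$ that is a limit of points where $\phi<0$. Choose such a point $s$ so near $s_0$ that $f'(k+s)$ and $g'(l+s)$ both lie in

$$\big(f'(k+1),f'(k)\big)\cap\big(g'(l+1),g'(l)\big).$$

For each $\lambda$ strictly between these two values, the equations

$$f'(k+r)=g'(l+r')=\lambda$$

have solutions with $0<r<s<r'<1$. The sum $r+r'$ is continuous and strictly decreasing in $\lambda$, so $\lambda$ can be chosen to make it rational.

Choose a positive integer $M$ with $M(r+r')$ an integer. Take $M$ copies of each function and $m=M(k+l+r+r')$. By Lemma 1, the continuous solution is $k+r$ on the copies of $f$ and $l+r'$ on the copies of $g$.

The number of coordinates rounded up lies strictly between $0$ and $2M$. Since $r<r'$, every largest-remainder rounding raises some copy of $g$ and lowers some copy of $f$. Reversing these two choices gains $\Delta f(k)-\Delta g(l)>0$. Q.E.D.

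Call $\mathcal F$ *closed under shifts* if, for every $f\in\mathcal F$ and $c\ge0$, it contains $x\mapsto f(x+c)$ up to an additive constant. This allows an activity to start with an arbitrary endowment. For such classes McGill's hypothesis cannot be weakened, even if one asks only that some rounding be optimal.

**Theorem 10:** For every class, Eq. 4 implies Eq. 11. If $\mathcal F$ is closed under shifts, the following are equivalent:

(a) Eq. 4 holds for all $f,g\in\mathcal F$;

(b) every singly-constrained problem over $\mathcal F$ has an optimal largest-remainder rounding;

(c) every singly-constrained problem over $\mathcal F$ has an optimal rounding.

*Proof:*

If Eq. 11 fails, the function $\phi$ of the preceding proof takes both signs. Hence it has a zero followed by a nonzero value, which contradicts Eq. 4. This proves the first assertion. By Theorem 9, (a) implies (b), and clearly (b) implies (c).

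Assume (c). By Corollary 8 and closure under shifts, for all real $x,y\ge0$,

$$\Delta f(x)>\Delta g(y)\quad\Longrightarrow\quad f'(x)\ge g'(y)\ \text{ and }\ f'(x+1)\ge g'(y+1). \tag{12}$$

It is shown first that

$$f'(x)=g'(y)\quad\Longrightarrow\quad\Delta f(x)=\Delta g(y)\ \text{ and }\ f'(x+1)=g'(y+1). \tag{13}$$

Let $f'(x)=g'(y)$. If $\Delta f(x)>\Delta g(y)$, then $\Delta f(x+\epsilon)>\Delta g(y)$ for small $\epsilon>0$. Eq. 12 then gives $f'(x+\epsilon)\ge f'(x)$, which is false. By symmetry, $\Delta f(x)=\Delta g(y)$.

It follows that $\Delta f(x)>\Delta g(y+\epsilon)$, so $f'(x+1)\ge g'(y+1+\epsilon)$. Letting $\epsilon\to0$ and using symmetry completes Eq. 13.

Now let $f'(x_0)=g'(y_0)$. By Eq. 13, $f'(x_0+k)=g'(y_0+k)$ for all integers $k\ge0$. So $f'$ on $[x_0,\infty)$ and $g'$ on $[y_0,\infty)$ have the same range. Define the continuous function $T$ on $[x_0,\infty)$ by $g'(T(x))=f'(x)$.

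By Eq. 13, $T(x)-x$ has period $1$. Let $x^*$ maximize it. For $s\in[0,1]$ we have $T(x^*+s)\le T(x^*)+s$, and hence

$$f'(x^*+s)\ge g'(T(x^*)+s).$$

By Eq. 13, the two sides have equal integrals over $[0,1]$, so they are equal throughout. Thus $T(x)-x$ is constant over a full period, and therefore everywhere. This is Eq. 4. Q.E.D.

It remains to measure what is lost when Eq. 4 holds only approximately. Say that $\mathcal F$ has *curvature ratio at most* $\kappa\ge1$ if, for all $f,g\in\mathcal F$, $x,y\ge0$, and $s,t>0$,

$$f'(x)=g'(y)\ \text{ and }\ f'(x+s)=g'(y+t)\quad\Longrightarrow\quad s\le\kappa t. \tag{14}$$

Eq. 4 gives $\kappa=1$. For functions with continuous negative second derivatives, Eq. 14 holds if $|g''(y)|\le\kappa|f''(x)|$ whenever $f'(x)=g'(y)$. Curvatures are compared only at equal marginal return, so those of any one function may vary without bound.

**Theorem 11:** If $\mathcal F$ has curvature ratio at most $\kappa$, every problem over $\mathcal F$ has an integer solution $z$ with

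$$\max_i|z_i-\bar x_i|\le\frac{\kappa(n-1)}{\kappa+n-1}, \tag{15}$$

$$\sum_i|z_i-\bar x_i|\le\frac{2\kappa n}{(1+\sqrt\kappa)^2},\qquad \sum_i(z_i-\bar x_i)^2\le\frac{\kappa n}4 . \tag{16}$$

If $\kappa(n-2)\le n-1$, this solution is a rounding of $\bar x$.

*Proof:*

It is shown that every $(a,b)\in R(\mathcal F)$ satisfies

$$\frac a\kappa+b\le1\quad\text{or}\quad a+\frac b\kappa\le1, \tag{17}$$

with strict inequality if $\kappa>1$. This is clear when $a+b\le1$. Suppose that $a+b>1$, so that Eq. 6 holds, and put $x=k+1-a$ and $y=l+b$. Since $\Delta f(k)>\Delta g(l)$, some $s\in(0,1)$ has $f'(k+s)>g'(l+s)$. Since $1-a<b$, either $s>1-a$ or $s<b$.

If $s>1-a$, then

$$g'(y)\ge f'(x)>f'(k+s)>g'(l+s).$$

So $g'$ takes the values $f'(x)$ and $f'(k+s)$ at two points of $[y,l+s)$. Eq. 14 gives $a-1+s<\kappa(s-b)$. Adding $1-s\le\kappa(1-s)$ yields $a<\kappa(1-b)$.

If $s<b$, then

$$f'(k+s)>g'(l+s)>g'(y)\ge f'(x).$$

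So $f'$ takes the values $g'(l+s)$ and $g'(y)$ at two points of $(k+s,x]$. Eq. 14 gives $b-s<\kappa(1-a-s)$. Adding $s\le\kappa s$ yields $b<\kappa(1-a)$. This proves Eq. 17.

Take $z$ from Theorem 5, let $t$ be its largest error, and put $q=n-1$. Eqs. 7 and 17 give

$$t\Big(\frac1\kappa+\frac1q\Big)\le1\quad\text{or}\quad t\Big(1+\frac1{\kappa q}\Big)\le1 .$$

The second inequality implies the first, because $(1-1/\kappa)(1-1/q)\ge0$. This proves Eq. 15, with strict inequality if $\kappa>1$.

The right side of Eq. 15 is below $1$ when $\kappa=1$, and is at most $1$ when $\kappa(n-2)\le n-1$. The assertion about rounding follows.

Finally, either alternative in Eq. 17 gives $ab\le\kappa/4$ and, by the Cauchy–Schwarz inequality,

$$\frac1a+\frac1b\ge\Big(1+\frac1{\sqrt\kappa}\Big)^2 .$$

Corollary 7 with $\gamma=2$ and $\gamma=1$ gives Eq. 16. Q.E.D.

## V. EXAMPLES

Three classes are worked out in this section. The first also shows that Theorem 11 is sharp.

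In the targeting problem, a target of value $v$ survives each shot with probability $e^{-c}$, and the return is $v(1-e^{-cx})$. Lemus and David rounded the continuous solution heuristically.¹⁰ Dym and Schwartz, and then McGill, justified rounding when all targets have the same $c$.

Let $\mathcal T$ be the class of these functions with $v>0$ arbitrary and $c\in[c_0,c_1]$, where $0<c_0\le c_1$. Since $|f''|=cf'$, its curvature ratio is at most $c_1/c_0$. Put

$$L(c)=\ln\int_0^1e^{cs}\,ds=\ln\frac{e^c-1}{c}.$$

This function is convex by Hölder's inequality, and $L'(0)=1/2$. Hence $L'(c)\ge1/2$ for $c>0$.

**Theorem 12:** For every $n\ge2$,

$$D_n(\mathcal T)=\frac{c_0+L(c_1)-L(c_0)}{c_0+c_1/(n-1)} . \tag{18}$$

*Proof:*

Let $f$ and $g$ have rates $c$ and $d$, and put $\theta=\ln[g'(l)/f'(k+1)]$. Then

$$\Delta f(k)=f'(k+1)e^{L(c)},\qquad \Delta g(l)=g'(l)e^{L(d)-d}.$$

The first and last conditions of Eq. 6 become $ca+db\le\theta<L(c)-L(d)+d$. One may take $k$ as large as needed, and the values of the two targets can be chosen to give any $\theta$. So $(a,b)\in R(\mathcal T)$ exactly when $a+b\le1$ or

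$$ca+db<L(c)-L(d)+d\quad\text{for some } c,d\in[c_0,c_1]. \tag{19}$$

Let $q=n-1$, and let $t^*$ be the right side of Eq. 18. For $0<t<t^*$, the point $(t/q,t)$ satisfies Eq. 19 with $c=c_1$ and $d=c_0$. Thus $D_n(\mathcal T)\ge t^*$.

Since $L(c_1)-L(c_0)\ge(c_1-c_0)/(q+1)$, we have $t^*\ge q/(q+1)\ge1/2$. So for $t>t^*$ neither point in Eq. 7 has $a+b\le1$. To exclude Eq. 19 as well, it suffices to show that both

$$H(c,d)=L(c)-L(d)+d-t^*(c/q+d),$$

$$G(c,d)=L(c)-L(d)+d-t^*(c+d/q)$$

are nonpositive on $[c_0,c_1]^2$.

The function $H$ is convex in $c$. It is nonincreasing in $d$, since $1-L'(d)-t^*\le0$. Also $H(c_1,c_0)=0$ and $H(c_0,c_0)\le0$. Hence $H\le0$.

If $c\ge d$, then $G(c,d)\le H(c,d)$. If $c<d$, then

$$H(d,c)-G(c,d)=2[L(d)-L(c)]-(d-c)\ge0 .$$

Hence $G\le0$ as well. Q.E.D.

Table 1 gives the values for survival probabilities between $0.3$ and $0.7$. In that range some rounding is always optimal for three targets, but not for four. Whatever the number of targets, their values, and the polymatroid, some integer solution is within $2.35$ of the continuous one in every coordinate.

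**Table 1. DISTANCE BOUNDS FOR SURVIVAL PROBABILITIES IN [0.3, 0.7]**

| $n$ | General bound $n-1$ | Eq. 15 | Exact value, Eq. 18 |
|---|---|---|---|
| 3 | 2 | 1.26 | 0.87 |
| 4 | 3 | 1.59 | 1.10 |
| 10 | 9 | 2.45 | 1.70 |
| 100 | 99 | 3.26 | 2.26 |
| $\infty$ | $\infty$ | 3.38 | 2.34 |

**Corollary 13:** Among classes of curvature ratio at most $\kappa$, the bound in Eq. 15 is best possible for each $n$. The coefficients of $n$ in Eq. 16 cannot be lowered. If $\kappa(n-2)>n-1$, some problem with $n$ activities has no optimal rounding. Singly-constrained targeting problems suffice for all three assertions.

*Proof:*

Take $c_1=\kappa c_0$ and let $c_0\to\infty$. Since $L(c)/c\to1$, Eq. 19 with $c=c_1$ and $d=c_0$ shows that each positive pair with $a+b/\kappa<1$ eventually lies in $R(\mathcal T)$.

The line $a+b/\kappa=1$ contains the point $(t/(n-1),t)$ with $t$ equal to the bound in Eq. 15. It also contains

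$$\Big(\frac{\sqrt\kappa}{1+\sqrt\kappa},\frac{\kappa}{1+\sqrt\kappa}\Big)\quad\text{and}\quad\Big(\frac12,\frac\kappa2\Big).$$

At these two points the quotient in Corollary 7, for $\gamma=1$ and $\gamma=2$ respectively, equals the corresponding coefficient in Eq. 16. If $\kappa(n-2)>n-1$, the point $(1/(n-1),1)$ lies strictly below the line. Theorem 6 and Corollary 7 complete the proof. Q.E.D.

The constant in Eq. 15 has a counterpart in apportionment. Under Jefferson's method, a state with population share $w$ exceeds its quota by at most $(n-1)w$.¹¹ For $w=\kappa/(\kappa+n-1)$ this is the same number. Theorem 11 shows that it bounds the distance for all return functions of curvature ratio at most $\kappa$, under all integer polymatroid constraints.

The second example shows that Theorem 9 reaches beyond translates. Suppose that

$$f_1'(x)\ge f_2'(x)\ge\dots\ge f_h'(x)\ge f_1'(x+1)\qquad\text{for all } x\ge0 .$$

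Any two of the functions $s\mapsto f_i'(k+s)$ are then ordered pointwise on $[0,1]$, so Eq. 11 holds for the class $\{f_1,\dots,f_h\}$. An instance is

$$f(x)=\ln(x+1),\qquad g(x)=(x+2)\ln(x+2)-(x+1)\ln(x+1).$$

Here $g'(x)=\int_0^1f'(x+s)\,ds$, so $f'(x)>g'(x)>f'(x+1)$. Eq. 4 fails, because $g'(0)$ is a value of $f'$ and $1/f'$ is affine of slope $1$, while $1/g'(1)-1/g'(0)\approx1.024$. Nevertheless, largest remainders solve every singly-constrained problem built from these two functions.

The last example has an unbounded error region. Let $\mathcal S$ consist of the functions $-v/(x+1)$, $v>0$. These arise when the variance of a stratified sample is minimized with at least one observation in each stratum.

Put $K=k+1$ and $J=l+1$. The two values of $v$ can be chosen to satisfy Eq. 6 exactly when $a\le K$ and

$$\frac{J+b}{\sqrt{J(J+1)}}<\frac{K+1-a}{\sqrt{K(K+1)}} .$$

If $b\ge1/2$, the left side exceeds $1$. If $a\ge2-\sqrt2$, the right side is at most $1$, because $K+1-\sqrt{K(K+1)}$ decreases in $K$ from the value $2-\sqrt2$. Thus every point of $R(\mathcal S)$, including those with $a+b\le1$, has $a<2-\sqrt2$ or $b<1/2$.

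Conversely, taking $K=1$ and $J$ large admits every positive pair with $a<2-\sqrt2$. By Eq. 8,

$$D_n(\mathcal S)=(2-\sqrt2)(n-1).$$

Growth with $n$ is therefore unavoidable for this class, but the exact constant is about 59 percent of the general bound.

---

10. F. Lemus and K. H. David, "An Optimum Allocation of Different Weapons to a Target Complex," *Operations Research*, 11 (1963), pp. 787–794.
11. See Janson, cited in footnote 8, and F. Pukelsheim, *Proportional Representation*, 2nd ed. (2017).
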